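# Tight Performance Guarantees for Replicating Files in 0-1 Knapsacks When Profits Do Not Increase with the Number of Copies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copies of files are to be allocated to $m$ knapsacks. The profit of a copy is nonnegative, depends on the file and the knapsack, and is a nonincreasing function of the number of copies of that file. We determine the best ratio that a randomized polynomial-time algorithm can guarantee in expectation, assuming NP ≠ RP.

When files may be left out, the threshold is exactly $1/2$. When every file must be stored, the capacities are equal, $m$ is large, and a fixed fraction $0<\rho<1$ of the knapsacks can hold one copy of every file, it is exactly $(1-\rho)/(2-\rho)$. When files may be left out and each weight is at most $1/r$ of each capacity, it is $1-1/\sqrt{2\pi r}-1/(2r)+O(r^{-3/2})$.

The first two results rest on a property of the standard 0-1 knapsack problem. If the availabilities of the items are made independent, with unchanged probabilities, at least half of the expected maximum-profit remains. The constant $1/2$ cannot be improved.

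**INDEX TERMS:** Knapsack problem, multiple-knapsack problem, file allocation, correlation gap, contention resolution, hardness of approximation.

## 1. INTRODUCTION

In the *standard 0-1 knapsack problem*, items with weights and profits are given, and a most profitable set of items of total weight at most a capacity $c$ is sought. This article concerns a version with several knapsacks, in which the items, called *files*, can be copied. There are $n$ files of weights $w_i>0$ and $m$ knapsacks of capacities $c_\ell$. A set $S_i$ of knapsacks is chosen for each file so as to

$$\text{maximize}\quad \sum_{i=1}^n\ \sum_{\ell\in S_i}p_{\ell i}(|S_i|),\qquad\text{subject to}\quad\sum_{i:\ \ell\in S_i}w_i\le c_\ell\quad\forall\,\ell. \tag{1}$$

The profits are rational numbers, listed explicitly. Throughout, we assume

$$p_{\ell i}(1)\ge p_{\ell i}(2)\ge\dots\ge p_{\ell i}(m)\ge0 .$$

Thus a copy may lose value as more copies are made, for example because they must be kept consistent. In the *complete* problem every $S_i$ must be nonempty. In the *optional* problem a file may be left out, as when a separate archive holds the originals.

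The problem comes from Lien's work on file allocation [17]. He treats the complete problem with constant profits, weights at most $k$, and capacities $c_\ell\ge\lceil n/m\rceil k$. His heuristic loses at most a fraction $(\lceil n/m\rceil+1)k/c_\ell$ of the maximum-profit of each knapsack. He also observes that profits may depend on the number of copies. For that case he fixes the profits in advance, and his error bound grows by the sum of their ranges. This term can exceed the optimum. Formulation (1) makes the dependence explicit; the monotonicity is our assumption.

We ask how good a guarantee any efficient heuristic can have. An algorithm *has ratio* $\gamma$ if it always returns a feasible allocation, with expected profit at least $\gamma$ times the optimum. A problem *has threshold* $\gamma$ if, for every $\epsilon>0$, ratio $\gamma-\epsilon$ is attained in randomized polynomial time and ratio $\gamma+\epsilon$ is NP-hard to attain. The following cases are studied.

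**P1.** *One knapsack.* Suppose the items are offered independently, with the probabilities with which they occur in some random feasible allocation. Then every offer can be accepted with probability $1/2$, and no larger constant is possible (Theorem 1).

**P2.** *The optional problem.* For arbitrary weights and capacities, the threshold is $1/2$ (Theorems 3 and 6).

**P3.** *The complete problem.* Fix $0<\rho<1$. Suppose the capacities are equal and one copy of every file can be packed into $\rho m$ knapsacks. The threshold is $(1-\rho)/(2-\rho)$, where the algorithm requires $m\ge m_0(\rho,\epsilon)$ (Theorems 4 and 6).

**P4.** *Weights at most $1/r$ of every capacity.* The best ratio for the optional problem is determined to within $O(r^{-3/2})$. For the complete problem, suppose the total weight is at most a fixed fraction $0<\rho<1$ of the total capacity. The best ratio is then $1-\Theta(r^{-1/2})$ as $r$ grows (Theorems 3, 5 and 6).

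In the terminology of [1], P1 says that the *correlation gap* of the knapsack problem is exactly a factor of two. Acceptance rules of this kind are called *contention resolution schemes* [8]. The earlier knapsack schemes known to us assume only that the expected offered weight is at most the capacity. They accept with probability $1/(3+e^{-2})\approx0.319$ in any order [15], and $1/3$ in a forward-or-backward order [18]. Under that weaker assumption no scheme can exceed $(1-e^{-2})/2\approx0.432$, as many rare items of weight just above $c/2$ show.

Our acceptance rule is the threshold rule of Alaei [2] and of Alaei, Hajiaghayi and Liaghat [3], applied in descending order of weight. What is new is its analysis, which passes the $0.432$ barrier. It uses inequalities of the kind known in bin packing as dual feasible functions [11].

Special cases of (1) have been studied. With unit weights and capacities it is a welfare problem for congestion games, for which Blumrosen and Dobzinski [6] give constant ratios. If only unreplicated files earn a profit, the optional problem is a generalized assignment problem [13]. Metric data placement [4, 9] has a similar motivation, but it minimizes access costs. The Poisson expressions in P4 are familiar from cardinality constraints and coverage problems [20, 5]. We know of no earlier determination of the constants in P1, P2 or P3.

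Section 2 treats a single knapsack. Sections 3 and 4 give the algorithms for the optional and the complete problem. Section 5 proves the hardness results, and Section 6 concludes. The following notations are used.

| Symbol | Meaning |
|---|---|
| $W(A)$ | the total weight of a set $A$ |
| $k$ | an upper bound on the weights |
| $P^*$ | the maximum-profit of the instance considered |
| $z^+$ | $\max(z,0)$ |
| $G_q(\lambda)$ | $E\min(N,q)$, where $N$ is Poisson with mean $\lambda$ and $q\ge0$ is an integer |
| $\mu_r$ | $G_{r-1}(r)$, for an integer $r\ge1$ |

The function $G_q$ is nondecreasing and concave, since its derivative is $\Pr[N<q]$.

## 2. TO ALLOCATE INDEPENDENTLY OFFERED ITEMS TO ONE KNAPSACK

In this section the capacity is scaled to 1. Item $i$ is *offered* with probability $x_i$. An offer carries a value $v_i\ge0$, which may be random, and $v_i=0$ if there is no offer. The offers and values of different items are independent. Items heavier than 1 are never offered and are ignored.

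### Basic Properties

For $0<w\le1$ we define a number $\omega$ and a *score* $\phi_w(z)$ for weights $z\in[w,1]$. If $z>1-w$, the score is 1. Otherwise it is given by the table.

| Range of $w$ | $\omega$ | $\phi_w(z)$ for $z\le1-w$ |
|---|---|---|
| $w>1/3$ | $0$ | $1/2$ |
| $1/5<w\le1/3$ | $1/4$ | $1/4$ if $z\le(1-w)/2$, and $1/2$ otherwise |
| $w\le1/5$ | $w$ | $z$ |

The score $\phi_w(A)$ of a set is the sum of the scores of its items.

**Lemma 1.1:** Let $A$ be a set of items with weights in $[w,1]$.

(a) If $W(A)\le1$, then $\phi_w(A)\le1$.

(b) If $W(A)>1-w$, then $\phi_w(A)\ge1-\omega$.

(c) Each item has score at least $\omega$. An item heavier than $(1-w)/2$ has score at least $2\omega$.

**Proof:**

(a) An item heavier than $1-w$ must be alone in $A$, so assume there is none. In the first range $|A|\le2$. In the third range $\phi_w(A)=W(A)$.

In the second range, two items of score $1/2$ leave no room for a third item. One such item leaves room for at most two others, because $(1-w)/2+3w>1$. Without such items, $|A|\le4$.

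(b) If $|A|=1$, the score is 1. In the first range, two items have score at least 1. In the second range, a pair must contain an item heavier than $(1-w)/2$, and any three items have score at least $3/4$. In the third range $\phi_w(A)\ge W(A)$.

(c) This follows from the table, using $(1-w)/2\ge2w$ in the third range. □

Call $x\in[0,1]^n$ *admissible* if it vanishes on the items that do not fit, and

$$\sum_j w_jx_j\le1,\qquad \sum_{j:\ w_j\ge w_i}\phi_{w_i}(w_j)\,x_j\le1\quad\forall\, i. \tag{2}$$

By Lemma 1.1(a), the vector of inclusion probabilities of any random feasible allocation is admissible. There are at most $n+1$ inequalities in (2), and all are linear.

### Knapsacks with Arbitrary Weights

Number the items so that $w_1\ge w_2\ge\dots\ge w_n$. Let $A_j$ be the set accepted from the first $j$ items, with $A_0=\varnothing$.

**Algorithm HALF.** For $j=1,\dots,n$:

1. Let $\theta_j$ be the least number with $\Pr[W(A_{j-1})\le\theta_j]\ge1/2$.
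2. Declare the knapsack *open* if $W(A_{j-1})<\theta_j$, and *closed* if $W(A_{j-1})>\theta_j$. In case of equality, use an independent coin whose bias makes the overall probability of being open exactly $1/2$.
3. Accept item $j$ if it is offered and the knapsack is open. □

The rule never tests the capacity, so we must show that an open knapsack always has room.

Fix an item $i$, and put $w=w_i$ and $a=(1-w)/2$. Define the *deficit* of a set by

$$d(A)=\begin{cases}2&\text{if }A=\varnothing,\\ 1&\text{if $A$ is a single item of weight at most }a,\\ 0&\text{otherwise.}\end{cases}$$

Say that a *crossing* occurs at step $j$ if

$$A_{j-1}\ne\varnothing\quad\text{and}\quad W(A_{j-1})\le1-w<W(A_j).$$

Let $D_j=E\,d(A_j)$, and let $C_j$ be the probability of a crossing in the first $j$ steps.

A crossing can block item $i$ while the score is still below 1. The next lemma shows that crossings are compensated by a fall in the deficit.

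**Lemma 1.2:** If $j<i$ and $C_j>0$, then $D_j+\min(C_j,1/2)\le1$.

**Proof:** We use induction on $j$. The deficit never increases, and a positive deficit falls by at least 1 when an item is accepted. So only a step $j$ with $C_j>C_{j-1}$ needs attention.

At a crossing, $A_{j-1}$ contains an item at least as heavy as item $j$. Hence

$$W(A_{j-1})\ge W(A_j)/2>a .$$

The knapsack is open at a crossing, so $\theta_j>a$. It is therefore open whenever $d(A_{j-1})>0$.

Let $e=\Pr[d(A_{j-1})>0]$. Then $e\le1/2$ and $D_{j-1}\le2e\le1$. Thus the asserted inequality holds for $j-1$, even if $C_{j-1}=0$. No crossing starts from a set with positive deficit, so

$$C_j-C_{j-1}\le x_j\left(\tfrac12-e\right),\qquad D_{j-1}-D_j\ge x_je .$$

If $e\ge1/4$, then $D$ falls at least as much as $C$ rises. If $e<1/4$, then $D_j\le2e<1/2$. In both cases the inequality holds for $j$. □

**Theorem 1:**

(a) If $x$ is admissible, HALF never exceeds the capacity. The expected value it accepts is $\frac12\sum_iEv_i$.

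(b) No selection rule guarantees a constant larger than $1/2$. This remains true if the rule sees all offers in advance and $x$ comes from a random feasible allocation.

**Proof:**

(a.1) The knapsack is open for item $i$ with probability $1/2$, independently of the offer and value of that item. This gives the expected value.

For feasibility, fix $i$ and use the notations above. Let $B$ be the event $W(A_{i-1})>1-w$, and let $\beta=\Pr[B]$. It suffices to show $\beta\le1/2$, for then $\theta_i\le1-w_i$. Suppose $\beta>1/2$.

(a.2) Let $\Phi=\phi_w(A_{i-1})$, $C=C_{i-1}$ and $D=D_{i-1}$. Item $j$ is accepted with probability $x_j/2$. So (2) gives $E\Phi\le1/2$.

(a.3) A crossing implies $B$, so $C\le\beta$. On $B$ the deficit is zero. There are three possibilities.

- If $B$ occurs without a crossing, the first accepted item is heavier than $1-w$, and $\Phi\ge1$.
- If there is a crossing, $\Phi\ge1-\omega$ by Lemma 1.1(b).
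- If $B$ does not occur, $\Phi\ge\omega\,(2-d(A_{i-1}))$ by Lemma 1.1(c).

(a.4) If $C=0$, then $E\Phi\ge\beta>1/2$, contrary to (a.2). If $C>0$, Lemma 1.2 gives

$$D+C\le1+(C-\tfrac12)^+\le\beta+\tfrac12 .$$

By (a.3) and $\omega\le1/4$,

$$E\Phi\ \ge\ \beta-\omega C+\omega\bigl(2(1-\beta)-D\bigr)\ \ge\ \tfrac12+(1-3\omega)\left(\beta-\tfrac12\right)\ >\ \tfrac12 .$$

This again contradicts (a.2).

(b) Take one item of weight 1 and value 1, and $Q^3$ items of weight $Q^{-3}$ and value $Q^{-2}$. Let the random allocation consist of all the small items with probability $1/Q$, and of the large item otherwise. Then $\sum_iEv_i=2-1/Q$.

Under independent offers, the total value $Z$ of the small items has mean 1 and variance at most $Q^{-2}$. No feasible selection is worth more than $\max(1,Z)$, whose mean is at most $1+1/Q$. Let $Q$ grow. □

**Corollary 1.1:**

(a) For fixed profits, let $f(S)$ be the maximum-profit when only the items of $S$ are available. Let $S$ be any random set, and let $S'$ contain the items independently with the same probabilities. Then $Ef(S')\ge\frac12Ef(S)$.

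(b) Suppose the profits are independent and nonnegative, have known distributions with finite means, and are revealed in descending order of weight. Some rule that decides irrevocably on each item earns at least half of the expected maximum-profit.

**Proof:** Let $x_i$ be the probability that item $i$ belongs to the optimal allocation, with ties broken in a fixed way. This vector is admissible.

In (a), discard items of $S'$ independently to lower their probabilities to $x_i$. In (b), regard item $i$ as offered when its profit lies in the top $x_i$ quantile, with ties broken at random. In both cases $Ev_i$ is at least the expected contribution of item $i$ to the optimum. Apply Theorem 1(a). □

### Knapsacks with Small Weights

The *greedy rule* takes offers in descending order of value per unit weight, and stops at the first offer that does not fit. The next theorem combines the profit-density argument of [17] with a standard Poisson comparison. Part (b) is known [20].

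**Theorem 2:** Let $r\ge1$ be an integer, and let $\sum_iw_ix_i\le1$. The expected value taken by the greedy rule is at least

(a) $(\mu_r/r)\sum_iEv_i$, if all weights are at most $1/r$;

(b) $(G_r(r)/r)\sum_iEv_i$, if all weights equal $1/r$.

**Proof:** Put $q=r-1$ in (a) and $q=r$ in (b). For $\tau>0$, let $X_\tau$ be $r$ times the total weight of the offers of density at least $\tau$. The greedy rule takes weight at least $\min(X_\tau,q)/r$ from these offers.

The variable $X_\tau$ is a sum of independent terms in $[0,1]$. Replacing a term by a Poisson variable of the same mean cannot raise the mean of a concave function. Indeed, such a function lies above its chord on $[0,1]$, and does not exceed the extended chord at any nonnegative integer.

Since $EX_\tau\le r$ and $G_q$ is concave,

$$E\min(X_\tau,q)\ge G_q(EX_\tau)\ge\frac{G_q(r)}{r}\,EX_\tau .$$

Integrate over $\tau$, using $\frac1r\int_0^\infty EX_\tau\,d\tau=\sum_iEv_i$. □

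## 3. TO REPLICATE FILES THAT MAY BE LEFT OUT

We give each file a *level* $t\in\{1,\dots,m\}$, which is an upper bound on its number of copies. In the linear program below, $y_{it}$ stands for the choice of level $t$, and $x_{\ell it}$ for a copy in knapsack $\ell$ at that level.

$$\begin{aligned}\text{maximize}\quad&\sum_{\ell,i,t}p_{\ell i}(t)\,x_{\ell it},\\ \text{subject to}\quad&\sum_ty_{it}=1,\qquad 0\le x_{\ell it}\le y_{it},\qquad\sum_\ell x_{\ell it}\le t\,y_{it},\\ &\Bigl(\sum_tx_{\ell it}\Bigr)_{i=1}^n\ \text{is admissible for the weights } w_i/c_\ell,\quad\forall\,\ell .\end{aligned}\tag{3}$$

For the complete problem we add the constraints $\sum_\ell x_{\ell it}\ge y_{it}$. The program has polynomial size. Every feasible allocation gives a feasible point, with level 1 for a file that has no copy. So the optimum $\Lambda$ of (3) is at least $P^*$.

**Heuristic Algorithm COPY-HEUR**

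1. Solve (3).
2. Independently for each file $i$, draw a level $t$ with probability $y_{it}$. Starting at 0, lay out consecutive half-open intervals of lengths $x_{\ell it}/y_{it}$, in descending order of $p_{\ell i}(t)$. Draw $u$ uniformly from $[0,1)$. Offer the file, with value $p_{\ell i}(t)$, to every knapsack $\ell$ whose interval contains one of $u,u+1,u+2,\dots$.
3. In each knapsack, select from the offers the better of the greedy solution and a $(1-\epsilon)$-approximate solution [14]. □

**Lemma 3.1:** Suppose file $i$ draws level $t$.

(a) It is offered to knapsack $\ell$ with probability $x_{\ell it}/y_{it}$.

(b) It makes at most $t$ offers. In the complete problem it makes at least one.

(c) The total value of its offers is at most its conditional mean plus the largest value of a possible offer.

**Proof:** Each interval has length at most 1, which gives (a). The number of offers is the total length rounded up or down, which gives (b).

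For (c), the value is a nonincreasing function along the line. So for $j\ge1$, its value at $u+j$ is at most its integral over $[j-1,j]$. □

**Theorem 3:** For the optional problem, COPY-HEUR has ratio

(a) $(1-\epsilon)/2$, for arbitrary weights and capacities;

(b) $\mu_r/r$, if $w_i\le c_\ell/r$ for all $i$ and $\ell$;

(c) $G_r(r)/r=1-r^re^{-r}/r!$, if all weights equal $k$ and all capacities equal $rk$.

**Proof:** At each knapsack, the offers of different files are independent and their probabilities are admissible. The expected total value of all offers is $\Lambda$. Theorems 1 and 2 show that Step 3 retains the stated fraction of it.

No file has more copies than its level. By monotonicity, the profit of each selected copy is at least the value of its offer. □

## 4. TO REPLICATE FILES THAT MUST ALL BE STORED

### Knapsacks with Equal Capacities

The ratio in P3 arises as follows. Reserve a fraction $1-2\gamma$ of the knapsacks, and apply Theorem 1 to the others. Each offer is then accepted with probability $\gamma$. So at most about a fraction $1-\gamma$ of the files is missing, and these files need about $(1-\gamma)\rho m$ knapsacks. The reserved knapsacks suffice if $2\gamma+(1-\gamma)\rho\le1$, that is, if $\gamma\le(1-\rho)/(2-\rho)$.

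These estimates hold only on average, and one file can affect all knapsacks at once. We must obtain them simultaneously, in a single allocation.

Scale the capacity to 1, and suppose all files can be packed into $\rho m$ knapsacks. Fix a small $\eta>0$. In this subsection the constants in $O(\cdot)$ are absolute.

The files of weight at most $\eta$ form class 0, and such a file has *share* $w_i/m$. Every other file has share $1/m$. Sort these other files by descending weight, and cut them into classes $1,\dots,K$ of $\lceil\eta m\rceil$ files each, the last possibly smaller. There are at most $m/\eta$ such files, so $K\le\eta^{-2}+1$. Let $s_g$ be the total share of class $g$.

**Lemma 4.1:** Let $0<\gamma<1$. Suppose a set $M$ of files has share at most $(1-\gamma)s_g+O(\eta^3)$ in each class $g$. If $m$ is large in terms of $\eta$, then $M$ can be packed in polynomial time into $((1-\gamma)\rho+O(\eta))m$ knapsacks.

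**Proof:** We use the linear grouping argument of [12]. Take a packing of all files into at most $\rho m$ knapsacks. The *pattern* of a knapsack lists how many files of each class $g\ge1$ it contains. The number of patterns is bounded in terms of $\eta$.

Keep a fraction $1-\gamma$ of the knapsacks of each pattern, rounded up, and empty them. This leaves at least $(1-\gamma)s_gm$ places formerly held by files of class $g$. Any file of class $g+1$ fits into such a place.

These places hold all files of $M$ outside class 0, except those of class 1 and $O(\eta^3)m$ files of each other class. Give each of these $O(\eta)m$ exceptions its own knapsack. The same comparison of consecutive classes shows that

$$W(M)\le((1-\gamma)\rho+O(\eta))m .$$

Add the files of class 0 by first fit. If this opens a new knapsack, then all knapsacks but the last are filled to at least $1-\eta$. So a packing of the asserted size exists.

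The algorithm of [12] finds in polynomial time a packing that uses at most $1+\eta$ times the minimum number of knapsacks, plus a constant depending on $\eta$. □

**Theorem 4:** For $0<\rho<1$ and $\epsilon>0$ there is an $m_0$ with the following property. Consider the complete problem with $m\ge m_0$ knapsacks of equal capacity, where one copy of every file can be packed into $\rho m$ knapsacks. Some randomized polynomial-time algorithm has ratio

$$\frac{1-\rho}{2-\rho}-\epsilon .$$

**Proof:** Put $\gamma=(1-\rho)/(2-\rho)-\epsilon/2$. We may assume $\gamma>0$ and $P^*>0$. Then

$$2\gamma+(1-\gamma)\rho\le1-\epsilon/2. \tag{4}$$

Choose $\eta$ small, then an integer $h$ large, then $m_0$ large.

*Step 1: Guessing.* Fix an optimal allocation. Call its $h$ most profitable files *major*, or all files if $n\le h$. If a major file has $t_i$ copies, call its $\min(h,t_i)$ most profitable copies *fixed*.

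Guess the major files, the numbers $t_i$, the fixed copies, and a number $\hat P\in[P^*,2P^*]$. There are polynomially many guesses. Add the following constraints to the complete version of (3).

- Each major file has level $t_i$, and its fixed copies have $x_{\ell it_i}=1$.
- Every other variable $x_{\ell it}$ with $p_{\ell i}(t)>\hat P/h$ is zero.
- For each file that is not major, $\sum_\ell p_{\ell i}(t)x_{\ell it}\le(\hat P/h)\,y_{it}$ for all $t$.

For the correct guess, the optimal allocation satisfies these constraints. So the optimum $\Lambda$ is still at least $P^*$.

*Step 2: Offers.* A file that is not major makes its offers as in COPY-HEUR. Call its first offer *primary*. By Lemma 3.1(c), its offers have total value at most $2\hat P/h\le4\Lambda/h$.

A major file is offered to each knapsack independently, with probability $x_{\ell it_i}$ and value $p_{\ell i}(t_i)$. If $t_i\le h$, its offers are exactly its fixed copies. Otherwise, by the Chernoff bound, it makes more than $(1+\eta)t_i$ offers with probability at most $e^{-\eta^2h/3}$.

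*Step 3: Concentration.* A *selection* $\mathcal A$ chooses, for every knapsack, a set of its offers that fits. Associate with it a vector $\mathbf v(\mathcal A)$ of $K+2$ coordinates. The first is the selected value divided by $\Lambda$. The others give, for each class, the total share of the files whose primary offer is selected.

Let $\mathbf b=(1,s_0,\dots,s_K)$. Its coordinates sum to at most $2+1/\eta$. For $\lambda\in[0,1]^{K+2}$, put

$$H(\lambda)=\max_{\mathcal A}\ \lambda\cdot\mathbf v(\mathcal A).$$

This maximum splits into $m$ standard knapsack problems. Only major files lack a primary offer. So Theorem 1 gives the first inequality in

$$\tfrac12\lambda\cdot\mathbf b-h/m\ \le\ EH(\lambda)\ \le\ \lambda\cdot\mathbf b .$$

The independent sources of randomness are the files that are not major and the individual non-fixed offers of major files. Let $H_{-j}$ be the maximum after the offers of source $j$ are deleted. Then $H-H_{-j}$ is nonnegative, and is at most the contribution of source $j$ to an optimal selection. Each such contribution is at most $4/h+1/m$, and their sum is at most $H$.

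The Efron–Stein inequality [7, Theorem 3.1] states that $\operatorname{Var}H\le\sum_jE(H-H_{-j})^2$ whenever $H_{-j}$ does not depend on source $j$. Hence

$$\operatorname{Var}H(\lambda)\le(4/h+1/m)(2+1/\eta).$$

Consider the grid of vectors $\lambda$ whose coordinates are multiples of $\eta^4$. Its size depends only on $\eta$. By Chebyshev's inequality and Step 2, both of the following hold with probability at least $1-\eta$.

- Every grid point satisfies $H(\lambda)\ge\frac12\lambda\cdot\mathbf b-\eta^3$.
- Every major file makes at most $(1+\eta)t_i$ offers.

From now on, fix offers with these properties.

*Step 4: One mixture for all coordinates.* For each grid point, use [14] with accuracy $\eta^4$ to find a selection $\mathcal A^\lambda$ such that

$$\lambda\cdot\mathbf v(\mathcal A^\lambda)\ge\tfrac12\lambda\cdot\mathbf b-O(\eta^3).$$

Given any probability vector $\lambda$, round it down to a grid point $\lambda'$. Then $\mathcal A^{\lambda'}$ satisfies the same inequality for $\lambda$, with a larger constant.

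By the minimax theorem, some distribution on these selections satisfies $E\,\mathbf v\ge\mathbf b/2-O(\eta^3)$ in every coordinate. A linear program finds such a distribution.

*Step 5: Allocation.* Treat the knapsacks independently. With probability $1-2\gamma$, reserve the knapsack. Otherwise draw a selection from the distribution of Step 4, and give the knapsack its part of that selection.

The expected selected value is at least $(\gamma-O(\eta^3))\Lambda$. The expected selected share of class $g$ is at least $\gamma s_g-O(\eta^3)$. One knapsack contributes at most $1/(\eta m)$ to any share. So by Chebyshev's inequality, both of the following hold with probability at least $1-\eta$, even conditionally on the outcome at any one knapsack.

- At most $(2\gamma+\eta)m$ knapsacks are unreserved.
- The files without a copy satisfy the hypothesis of Lemma 4.1.

In this event, (4) shows that the files without a copy can be packed into the reserved knapsacks. Because the bound holds conditionally on each knapsack, this event carries at least a fraction $1-\eta$ of the expected selected value.

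Finally, if a major file has more than $t_i$ copies, keep its $t_i$ most valuable ones. This loses at most a fraction $\eta$ of their value. No file now has more copies than its level. The expected profit is therefore at least $(\gamma-O(\eta))P^*$.

Whenever a trial fails to produce a complete allocation, use instead a packing of all files found by [12]. It fits because $\rho<1$ and $m$ is large. Return the best allocation over all guesses. □

### Knapsacks with Small Weights

For small weights the capacities need not be equal. The loss also tends to zero for every fixed $\rho<1$.

**Theorem 5:** Suppose $w_i\le k$ and $c_\ell\ge rk$ for all $i$ and $\ell$. Suppose also that $\sum_iw_i\le\rho\sum_\ell c_\ell$ and $s=(1-\rho)r\ge2$. The complete problem has a randomized polynomial-time algorithm with ratio

$$\frac{\mu_r}{r}-\frac1{2\sqrt s}-\frac3s .$$

**Proof:** Run COPY-HEUR with the complete version of (3). It selects expected value at least $(\mu_r/r)\Lambda$. Put

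$$F=\sum_\ell c_\ell-\sum_iw_i\ \ge\ smk .$$

*Step 1: Repair.* Keep one copy of each stored file, and call its other copies *extra*. Apply the greedy rule to all extra copies with the budget $F-mk$, and delete those not taken.

Now insert the missing files one at a time. The stored weight never exceeds $\sum_\ell c_\ell-mk$, so some knapsack always has room $k$.

*Step 2: The fraction lost.* Let $X=\sum_iw_i(o_i-1)$, where $o_i$ is the number of offers of file $i$. The extra copies weigh at most $X$. The greedy rule keeps all of them, or else keeps weight at least $F-mk-k\ge F(1-2/s)$. So the fraction of value lost is at most

$$2/s+(X-F)^+/F .$$

*Step 3: Its expectation.* The terms of $X$ are independent and lie in $[0,F/s]$, and $EX\le F$. Hence $\operatorname{Var}X\le F^2/s$. Conditionally on the level and offers of any one file,

$$E(X-F)^+\le F/s+F/(2\sqrt s).$$

Multiply the bound of Step 2 by the value offered by that file, take expectations, and sum over the files. The expected loss is at most $(3/s+1/(2\sqrt s))\Lambda$. □

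## 5. LIMITS ON THE PERFORMANCE OF ANY HEURISTIC

A *label cover* instance is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\{1,\dots,L\}\to\{1,\dots,R\}$ on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ takes the label of $u$ to the label of $v$.

We use the following consequence of the PCP and parallel repetition theorems [19, 10]. For every $\delta>0$ there are constants $L,R,d_U,d_V$ for which it is NP-hard to distinguish these two cases:

- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction $\delta$ of the edges.

Here the graph is simple, each vertex of $U$ has degree $d_U$, and each vertex of $V$ has degree $d_V$. The degree $d_V$ may be required to exceed any given constant.

Fix $r$ and a large integer $Q$. Take $\delta=Q^{-4}$ and $d_V\ge r$. Both constructions below have polynomial size. A *placement* is a choice of the sets $S_i$ that ignores the capacities.

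### Light Files

The first construction makes it hard to concentrate profit in a few knapsacks. The number of copies of a file encodes a label.

**Lemma 6.1:** One can construct a set $\Omega$ of knapsacks, at most $|\Omega|/Q$ files with nonincreasing profits, and a constant $k$, with the following properties.

(a) In the YES case, some placement stores every file and earns at least $|\Omega|$. It uses only a set $\Omega_0$ of $|\Omega|/Q$ knapsacks, and puts at most $k$ files in each.

(b) In the NO case, every placement satisfies $\sum_\ell(Z_\ell-1)^+\le2|\Omega|/Q$, where $Z_\ell$ is the profit of knapsack $\ell$.

**Proof:** Put $T=Q^{L+4}$ and $k=d_VT$. There are $T$ files for each $u\in U$. For $v\in V$, let $F(v)$ be the set of the $k$ files that belong to neighbors of $v$.

There is a knapsack for every triple $(v,B,\xi)$, where $v\in V$ and

$$B:\{1,\dots,R\}\to\{1,\dots,Q\},\qquad\xi:F(v)\to\{1,\dots,Q^L\}.$$

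The number of files is at most $|V|k\le|\Omega|/Q$.

Let $i\in F(v)$ be a file of $u$, and let $a$ be a label. The knapsack $(v,B,\xi)$ *wants* $(i,a)$ if $B(\pi_{uv}(a))=1$ and $\xi(i)\le Q^a$. Put

$$t_a=\frac{d_U|\Omega|}{|V|}\,Q^{a-L-1},\qquad g_a=\frac{Q^{L-a+1}}{k}.$$

Exactly $t_a$ knapsacks want $(i,a)$. Also $t_ag_a=|\Omega|/(|U|T)$ for every $a$. Define

$$p_{\ell i}(t)=\max\{g_a:\ \ell\text{ wants }(i,a)\text{ and }t\le t_a\},$$

where an empty maximum is 0. This is nonincreasing in $t$.

(a) Take a satisfying labeling. Place each file $i$ of $u$ in the knapsacks that want $(i,a)$, where $a$ is the label of $u$. The total profit is at least $|\Omega|$. A knapsack is used only if $B$ takes the label of $v$ to 1. Such knapsacks form a fraction $1/Q$ of $\Omega$.

(b.1) Given a placement, let $a(i)$ be the least $a$ with $|S_i|\le t_a$. If there is none, the file earns nothing, and $a(i)$ is chosen arbitrarily.

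A copy in a knapsack that does not want $(i,a(i))$ earns at most $g_{a(i)}/Q$. All such copies together earn at most $|\Omega|/Q$. Apart from them, knapsack $\ell$ earns at most

$$Y_\ell=\sum_{i:\ \ell\text{ wants }(i,a(i))}g_{a(i)} .$$

(b.2) Fix $v$, and choose $B$ and $\xi$ uniformly at random. Let $q_b$ be the fraction of the files $i\in F(v)$ whose label $a(i)$ is mapped to $b$. Then

$$E[Y\mid B]=Q\sum_{b:\,B(b)=1}q_b .$$

This has mean 1 and variance at most $Q\max_bq_b$. Furthermore,

$$\operatorname{Var}(Y\mid B)\le\sum_{i\in F(v)}g_{a(i)}^2Q^{a(i)-L}\le Q^{L+2}/k\le Q^{-2}.$$

(b.3) Label each $u$ by $a(i)$ for a random one of its files, and label each $v$ by a $b$ that maximizes $q_b$. The expected fraction of satisfied edges is the average of $\max_bq_b$ over $v$. So this average is at most $\delta$.

By (b.2), the average of $(Y_\ell-1)^2$ over $\Omega$ is at most $2Q^{-2}$. Since $Y_\ell$ has average 1, the average of $(Y_\ell-1)^+$ is half that of $|Y_\ell-1|$. It is therefore at most $1/Q$. Together with (b.1), this proves (b). □

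### Files of Equal Weight

**Lemma 6.2:** Let $N$ be a finite sum of independent nonnegative integer variables $N_b$, each nonzero with probability at most $\eta$. If $EN=\lambda<\infty$, then

$$E\min(N,q)\le G_q(\lambda)+\eta\lambda .$$

**Proof:** First consider one variable $N_b$, of mean $\lambda_b$, and an integer $j\ge1$. Put $z=\min(\lambda_b,\eta j)$. Then $E\min(N_b,j)\le z$. Splitting a Poisson variable into $j$ independent parts gives

$$G_j(\lambda_b)\ge G_j(z)\ge j(1-e^{-z/j})\ge z(1-\eta).$$

So $E\min(N_b,j)\le G_j(\lambda_b)+\eta\lambda_b$.

Now replace the variables by independent Poisson variables, one at a time. At each replacement, condition on the sum $N'$ of the other variables. If $N'\ge q$, nothing changes. Otherwise apply the inequality above with $j=q-N'$. □

The second construction follows the coverage reductions of [10, 5]. Its shifted labels adapt a device of Khot, Lipton, Markakis and Mehta [16].

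**Lemma 6.3:** For any positive integer $J$, one can construct files and knapsacks with the following properties. The knapsacks come in groups of $J$ identical ones. They have *scales* $\sigma_\ell>0$ with sum 1. The profits are nonincreasing and satisfy $p_{\ell i}(t)\in\{0,\sigma_\ell\}$.

(a) In the YES case, some placement stores every file and gives every knapsack exactly $r$ copies, all profitable. It treats the members of each group alike.

(b) In the NO case, let $N_\ell$ be the number of profitable copies in knapsack $\ell$. For every placement and every integer $0\le q\le r$,

$$\sum_\ell\sigma_\ell\min(N_\ell,q)\le G_q(r)+4r^2/Q .$$

**Proof:** Add labels modulo $L$. There is a file $(u,a)$ for each $u\in U$ and each label $a$. For $v\in V$, let $\mathcal H_v$ be the set of maps that assign to each $b\in\{1,\dots,R\}$ a set of $r$ neighbors of $v$. Its size $H$ does not depend on $v$.

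For each *shift* $s\in\{0,\dots,L-1\}$, each $v$, and each $h\in\mathcal H_v$, create $JQ^s$ knapsacks of scale $1/(L|V|HJQ^s)$. These knapsacks *want* $(u,a)$ if $u$ is a neighbor of $v$ and $u\in h(\pi_{uv}(a+s))$.

Each file is wanted by exactly $t_s=d_U(r/d_V)HJQ^s$ knapsacks of shift $s$. Their scales sum to $r/(L|U|)$. A copy in a knapsack of shift $s$ earns the scale of that knapsack if it is wanted there and the file has at most $t_s$ copies. Otherwise it earns nothing.

(a) Take a satisfying labeling. For file $(u,a)$, choose the shift $s$ for which $a+s$ is the label of $u$. Place the file in all knapsacks of that shift that want it. If $v$ has label $b$, a knapsack built from $(s,v,h)$ receives one file from each vertex of $h(b)$.

(b.1) Assign to each file the least shift $s$ with $|S_i|\le t_s$, if there is one. The file earns nothing at smaller shifts, and at most $r/(QL|U|)$ at larger shifts. So at a total cost of $r/Q$, we may count only copies at the assigned shift.

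Let $\mathcal L(s,u)$ be the list of labels $a+s$ for which $(u,a)$ is assigned shift $s$. The average length of these lists is at most 1.

(b.2) Fix $(s,v)$ and choose $h$ at random. The number of copies counted is at most $N=\sum_bN_b$, where

$$N_b=\sum_{u\in h(b)}\bigl|\{a\in\mathcal L(s,u):\pi_{uv}(a)=b\}\bigr| .$$

The variables $N_b$ are independent. The mean $\lambda(s,v)$ of $N$ is at most $r$ on average over $(s,v)$.

For each $b$, consider the fraction of the neighbors $u$ whose list contains a label mapped to $b$. Let $\alpha(s,v)$ be the largest of these fractions. Then $\Pr[N_b>0]\le r\,\alpha(s,v)$.

(b.3) At most a fraction $Q^{-2}$ of the lists are longer than $Q^2$. For each $s$, label $u$ at random from its list if that list is nonempty, and label $v$ by a $b$ that attains $\alpha(s,v)$. The NO condition then shows that the average of $\alpha$ is at most

$$Q^{-2}+Q^2\delta=2Q^{-2}.$$

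Hence $r\alpha(s,v)>1/Q$ for at most a fraction $2r/Q$ of the pairs $(s,v)$. These pairs contribute at most $2r^2/Q$.

(b.4) Apply Lemma 6.2 with $\eta=1/Q$ to the other pairs. Since $G_q$ is concave and nondecreasing, they contribute at most $G_q(r)+r/Q$. Adding the terms from (b.1) and (b.3) proves (b). □

**Theorem 6:** Fix $\epsilon>0$, an integer $r\ge1$, and $0<\rho<1$. Each of the following ratios is NP-hard to attain, even with equal capacities.

(a) The ratio $(\mu_r+1)/(r+1)+\epsilon$, for the optional problem with weights in $\{1,k\}$ and capacities $rk$. For $r=1$ this is $1/2+\epsilon$.

(b) The ratio $G_r(r)/r+\epsilon$, for the optional problem with all weights $k$ and capacities $rk$.

(c) The ratio $(1-\rho)/(2-\rho)+\epsilon$, for the complete problem with $n\le\rho m$ files, each of which fits into a knapsack.

The bounds in (a) and (b) also hold for the complete problem with $n\le\rho m$.

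**Proof:**

(a) Use Lemma 6.3 with $J=|\Omega|$, and give its files the weight $k$ of Lemma 6.1. On each group of $J$ knapsacks, put a separate instance of Lemma 6.1. Its files have weight 1. Their profits are multiplied by the scale of the knapsacks in that group, and they earn nothing elsewhere. Let $\sigma_\ell Z_\ell$ be the profit of these light files in knapsack $\ell$.

In the YES case, use the knapsacks corresponding to $\Omega_0$ for the light files. Fill the others as in Lemma 6.3(a). The profit is at least $1+r(1-1/Q)$.

In the NO case, a knapsack with $N_\ell=r$ has no room for light files. So every knapsack earns at most

$$\sigma_\ell\bigl(\min(N_\ell,r-1)+1+(Z_\ell-1)^+\bigr).$$

The total is at most $\mu_r+1+(4r^2+2)/Q$. Take $Q$ large.

(b) Use Lemma 6.3 alone, with $J=1$ and $q=r$.

(c) Use Lemma 6.1 with unit weights, capacity $k$ and $m=|\Omega|$. Add one file of weight $k$ that always earns 1 per copy. Add also $z=\lfloor\rho m\rfloor-m/Q-1$ files of weight $k$ that earn nothing. For large $Q$ we have $z\ge0$ and $n\le\rho m$.

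In the YES case, the light files earn at least $m$ in $\Omega_0$. After the $z$ files are stored, at least $(1-\rho)m$ knapsacks remain for the profitable file of weight $k$. Hence $P^*\ge(2-\rho)m$.

In the NO case, at least $z$ knapsacks earn nothing. Every other knapsack earns at most $1+(Z_\ell-1)^+$. Since $m\ge Q$,

$$P^*\le m-z+2m/Q\le(1-\rho+5/Q)m .$$

Take $Q$ large.

For the last assertion, note that the YES allocations in (a) and (b) store every file. Add knapsacks with zero profits until $n\le\rho m$. By monotonicity, copies in these knapsacks cannot raise the profit in the NO case. □

The instances in (c) satisfy Lien's condition $c_\ell\ge\lceil n/m\rceil k$, and $\rho$ may be arbitrarily close to 1. So once profits depend on the number of copies, every positive constant ratio is NP-hard to attain under that condition alone.

**Corollary 6.1:** Assume NP ≠ RP. For the optional problem with $w_i\le c_\ell/r$, the supremum of the ratios attainable in randomized polynomial time lies between $\mu_r/r$ and $(\mu_r+1)/(r+1)$. Both bounds are

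$$1-\frac1{\sqrt{2\pi r}}-\frac1{2r}+O(r^{-3/2}).$$

**Proof:** The bounds are Theorems 3(b) and 6(a). For a Poisson variable $N$ of mean $r$,

$$\mu_r=r-r\Pr[N=r]-\Pr[N\ge r].$$

Here $\Pr[N=r]=(2\pi r)^{-1/2}(1+O(1/r))$ and $\Pr[N\ge r]=1/2+O(r^{-1/2})$. The two bounds differ by $(r-\mu_r)/(r(r+1))=O(r^{-3/2})$. □

The same estimates, with Theorem 5 and the last assertion of Theorem 6, give the statement in P4 about the complete problem.

## 6. CONCLUDING REMARKS

For nonnegative profits that do not increase with the number of copies, the optional problem has threshold $1/2$. The complete problem with many equal knapsacks has threshold $(1-\rho)/(2-\rho)$. Both limits come from the conflict in Theorem 1(b), between a file that fills a knapsack and many light files whose profit cannot be concentrated.

Three questions remain open here. The exact threshold for unequal weights and a given $r\ge2$ is not determined. Theorem 4 does not cover unequal capacities. Profits that may increase with the number of copies need a different method, because rejecting one copy can then reduce the profit of the others.

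## REFERENCES

1. Agrawal, S., Y. Ding, A. Saberi, and Y. Ye, "Price of Correlations in Stochastic Optimization," *Operations Research*, vol. 60, 2012.
2. Alaei, S., "Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers," *SIAM J. Computing*, vol. 43, 2014.
3. Alaei, S., M. Hajiaghayi, and V. Liaghat, "The Online Stochastic Generalized Assignment Problem," *Proc. APPROX*, 2013.
4. Baev, I., R. Rajaraman, and C. Swamy, "Approximation Algorithms for Data Placement Problems," *SIAM J. Computing*, vol. 38, 2008.
5. Barman, S., O. Fawzi, and P. Fermé, "Tight Approximation Guarantees for Concave Coverage Problems," *Proc. STACS*, 2021.
6. Blumrosen, L. and S. Dobzinski, "Welfare Maximization in Congestion Games," *IEEE J. Selected Areas in Communications*, vol. 25, 2007.
7. Boucheron, S., G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
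8. Chekuri, C., J. Vondrák, and R. Zenklusen, "Submodular Function Maximization via the Multilinear Relaxation and Contention Resolution Schemes," *SIAM J. Computing*, vol. 43, 2014.
9. Etesami, S. R., "An Improved (1+2e)-Approximation Algorithm for Metric Data Placement," arXiv:2611.13224, 2026.
10. Feige, U., "A Threshold of ln n for Approximating Set Cover," *JACM*, vol. 45, 1998.
11. Fekete, S. P. and J. Schepers, "New Classes of Fast Lower Bounds for Bin Packing Problems," *Mathematical Programming*, vol. 91, 2001.
12. Fernandez de la Vega, W. and G. S. Lueker, "Bin Packing Can Be Solved within 1+ε in Linear Time," *Combinatorica*, vol. 1, 1981.
13. Fleischer, L., M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight Approximation Algorithms for Maximum Separable Assignment Problems," *Math. of Operations Research*, vol. 36, 2011.
14. Ibarra, O. H. and C. E. Kim, "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," *JACM*, vol. 22, 1975.
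15. Jiang, J., W. Ma, and J. Zhang, "Tight Guarantees for Multi-unit Prophet Inequalities and Online Stochastic Knapsack," *Proc. SODA*, 2022.
16. Khot, S., R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability Results for Combinatorial Auctions with Submodular Utility Functions," *Algorithmica*, vol. 52, 2008.
17. Lien, Y.-N., "Some Properties of 0-1 Knapsack Problems," Technical Report OSU-CISRC-2/87-TR6, The Ohio State University, 1987.
18. Ma, W., C. MacRury, and C. Stein, "Forward-backward Contention Resolution Schemes for Fair Rationing," *Proc. ACM EC*, 2025.
19. Raz, R., "A Parallel Repetition Theorem," *SIAM J. Computing*, vol. 27, 1998.
20. Yan, Q., "Mechanism Design via Correlation Gap," *Proc. SODA*, 2011.
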